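# Sample Order Can Trap Backpropagation at a Saddle Point: The Sharp Learning-Rate Threshold for Almost-Cyclic Learning with Momentum

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study backpropagation with restarted momentum for sigmoid networks with one hidden layer, when each training cycle presents every sample once in a prescribed order. Existing theorems give convergence to a stationary point whatever the orders are. We ask whether the limit is a local minimum, and show that for learning rates $\eta_m=\eta_0(m+1)^{-\gamma}$ the answer changes at $\gamma=2/3$. If $1/2<\gamma\le2/3$, a sequence of orders fixed before training can drive an open set of initial weights to a saddle point, simultaneously for an open set of training sets. If $\gamma>2/3$, no sequence of orders can do so: for every width, almost every training set and almost every initial weight, a bounded weight sequence converges to a local minimum.**

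*Index Terms*— **Almost-cyclic, backpropagation, degenerate saddle point, local minimum, momentum, sample order.**

## I. Introduction

Incremental backpropagation passes through the training set in cycles. In cyclic learning all cycles use the same order, while in almost-cyclic learning the order may change from one cycle to the next [1], [2]. Wang, Yang and Wu [1] analyzed both schemes with a momentum term that is restarted in each cycle. They assumed bounded weights, $\sum\eta_m=\infty$, $\sum\eta_m^2<\infty$ and $\sum\mu_m^2<\infty$, where $\eta_m$ is the learning rate and $\mu_m$ the momentum coefficient. They proved that the gradient tends to zero, and that the weights converge under a further condition on the stationary set. Their proof applies to every sequence of orders. It does not say whether the limit is a local minimum.

Later work has come close to this question. For power-law learning rates, Łojasiewicz inequalities replace the condition on the stationary set [3], [4]. Gradient descent avoids *strict* saddle points, where the Hessian has a negative eigenvalue, from almost every initial point [5], [6]. Qiu, Ma, Milzarek and Zhang [7] recently proved this for reshuffled incremental methods. Their argument covers any prescribed sequence of orders with square-summable learning rates. Convergence to a local minimum follows when all saddle points are strict.

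Sigmoid networks do not have this property. Duplicating a hidden neuron creates a line of stationary points [8], [10]. When the error is positive, a point of this line at which one copy has zero output weight is a saddle [9], yet its Hessian can be positive semidefinite. Such points survive perturbations of the data, and generic nondegeneracy results such as [11] exclude them. Some degenerate saddles are known to be avoided by gradient flow [12].

The order of presentation is known to produce a drift of size $\eta_m^2$ per cycle [2], [13], [14], and experiments show that malicious orders can damage training [15]. We determine when this drift can make a saddle point attract. The contributions are as follows.

1) *For $1/2<\gamma\le2/3$, the order alone can make a saddle point attract an open set of initial weights.*

The orders are chosen in advance and do not react to the weights. They need not be tuned to the exact data, since one sequence works for an open set of training sets. Such a sequence exists with high probability for large random samples from any distribution that satisfies an explicit condition. Thus the order-independent avoidance theorem of [7] does not extend to all saddle points of sigmoid networks.

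2) *For $\gamma>2/3$, no sequence of orders has this effect on generic data.*

No relation between the width and the number of samples is needed. The momentum condition is that of [1], and nothing is assumed about the stationary set.

The first proof adapts the idea of vibrational stabilization [16]. The second combines Ax's method from transcendence theory [17] with a blow-up related to [12] and the usual invariant-cone argument for saddle avoidance.

Section II describes the algorithm. Section III states the results, Section IV proves them, and Section V concludes.

## II. Cyclic and Almost-Cyclic Learning with Momentum

The network has $p$ inputs, $n$ hidden neurons and one output. Its weight vector is $w=(u_i,v_i)_{i=1}^n$, with $u_i\in\mathbb R$ and $v_i\in\mathbb R^p$. The input space $\mathcal X$ is either $\mathbb R^p$ or, if the hidden neurons have thresholds, $\mathbb R^{p-1}\times\{1\}$ with $p\ge2$. A training set is a point $(x^j,O^j)_{j=1}^J$ of $(\mathcal X\times\mathbb R)^J$. "Almost every" refers to Lebesgue measure.

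With activation functions $g$ and $f$, put
$$A(v)=\big(g(v\cdot x^j)\big)_{j=1}^J,\qquad s(w)=\sum_{i=1}^nu_iA(v_i),$$
$$e_j(w)=\tfrac12\big(O^j-f(s_j(w))\big)^2,\qquad E=\sum_{j=1}^Je_j .$$

An *order sequence* is a sequence $(\pi_m)_{m\ge0}$ of permutations of $\{1,\dots,J\}$. For $j=0,\dots,J-1$, the update is
$$w^{mJ+j+1}=w^{mJ+j}-\eta_m\nabla e_{\pi_m(j+1)}(w^{mJ+j})+\mu_m\big(w^{mJ+j}-w^{mJ+j-1}\big),\tag{1}$$
where the last term is omitted for $j=0$. This is the algorithm of [1]. We write $T_m$ for the map $w^{mJ}\mapsto w^{(m+1)J}$.

At a given weight $w$, define
$$r_j=\big(f(s_j)-O^j\big)f'(s_j),\qquad \varphi(v)=r\cdot A(v),\qquad B_i=\nabla^2\varphi(v_i).$$
Then $E_{u_i}=\varphi(v_i)$ and $E_{v_i}=u_i\nabla\varphi(v_i)$. In a direction $\zeta=(\alpha_i,\beta_i)_{i=1}^n$, the Hessian $H=\nabla^2E(w)$ is
$$H(\zeta,\zeta)=\sum_j\frac{\partial r_j}{\partial s_j}(\nabla s_j\cdot\zeta)^2+\sum_i\big(2\alpha_i\nabla\varphi(v_i)\cdot\beta_i+u_i\beta_i^TB_i\beta_i\big).\tag{2}$$
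A *saddle point* is a stationary point that is not a local minimum.

## III. Main Results

We use the following assumptions, of which (A2)–(A4) come from [1].

- (A1) $g$ is the logistic function or $\tanh$, and $f$ is real analytic with $f'$ nowhere zero.
- (A2) $\eta_m>0$, $\sum\eta_m=\infty$ and $\sum\eta_m^2<\infty$.
- (A3) $\mu_m\ge0$ and $\sum\mu_m^2<\infty$.
- (A4) The weight sequence is bounded.

For $n\ge2$, we also need a condition on a compactly supported distribution $\mathcal P$ of samples $(x,O)$.

- (P) The expected error of the network with $n-1$ hidden neurons has a stationary point $\bar w$ with positive definite Hessian. At $\bar w$, let $r=(f(s)-O)f'(s)$, $z=\bar v_1\cdot x$ and $\bar B=\mathbb E[r\,g''(z)\,xx^T]$. Then $\det\bar B\ne0$, $\operatorname{tr}\bar B\neq0$, the vector $r\,(g(z),g'(z)x)$ has nonsingular covariance, and $\bar u_1\bar B$ has a positive eigenvalue.

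**Theorem 3.1:** Assume (A1) and (A3), with $f$ and $f'$ bounded. Let $\eta_m=\eta_0(m+1)^{-\gamma}$, where $\eta_0>0$ and $1/2<\gamma\le2/3$. Draw $J$ independent samples from a distribution satisfying (P). With probability tending to one as $J\to\infty$, there exist an order sequence, a neighborhood $\mathcal U$ of the training set, and a nonempty open set $\mathcal W$ of weights with the following property. For every training set in $\mathcal U$, all sequences (1) with $w^0\in\mathcal W$ converge to one saddle point of $E$.

Distributions satisfying (P) exist for every $n\ge2$ and every input space $\mathcal X$.

**Theorem 3.2:** Assume (A1)–(A3), and let $\eta_m=O(m^{-\gamma})$ for some $\gamma>2/3$. For any $n$, $p$ and $J$, almost every training set has the following property. For every order sequence and almost every $w^0$, if (A4) holds, then the sequence (1) converges to a local minimum of $E$.

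**Corollary 3.3:** Let each of $g$ and $f$ be logistic or $\tanh$, let $n\ge2$, and assume (A3). For $\eta_m=\eta_0(m+1)^{-\gamma}$ with $1/2<\gamma\le1$, the conclusion of Theorem 3.2 holds for all $J$ if and only if $\gamma>2/3$.

We add three remarks. First, boundedness of $f$ and $f'$ serves only to handle finitely many initial cycles. For a linear output neuron, Theorem 3.1 holds if training starts at a sufficiently late index of the schedule. Second, by Fubini's theorem, Theorem 3.2 covers random orders with any law independent of $w^0$. Third, the bound on $\eta_m$ in Theorem 3.2 is used only for the terms by which a cycle differs from a batch gradient step. The same proof therefore covers batch learning for every schedule in (A2), so the trap in Theorem 3.1 is due to incremental presentation.

## IV. Proofs

Throughout, $\sigma_m=\eta_m^2+\mu_m^2$, so that $\sum\sigma_m<\infty$. The letters $C$ and $c$ denote positive constants that may change from line to line. We often omit the index $m$.

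### A. One Training Cycle

**Lemma 4.1:** Put $Q_\pi=\sum_{i<j}\nabla^2e_{\pi(j)}\nabla e_{\pi(i)}$.

(a) There are bounded numbers $c_{m,j}$ such that
$$T_m(w)=w-\eta\nabla E(w)-\eta\mu\sum_jc_{m,j}\nabla e_j(w)+\eta^2Q_{\pi_m}(w)+O(\eta^3+\eta^2\mu).\tag{3}$$
The estimate holds in the $C^1$ norm, uniformly for bounded weights and data.

(b) For almost every training set, and all $m$ and $\pi_m$, preimages of null sets under $T_m$ are null.

(c) If $f$ and $f'$ are bounded, then $T_m$ is onto.

*Proof:* (a) Let $w_j$ be the point at which the $j$th gradient of the cycle is evaluated. Summing (1) gives
$$T_m(w)=w-\eta\sum_{j=1}^J(1+\mu+\dots+\mu^{J-j})\nabla e_{\pi_m(j)}(w_j).$$
Substitute $w_j=w-\eta\sum_{i<j}\nabla e_{\pi_m(i)}(w)+O(\eta^2+\eta\mu)$ to obtain (3).

(b) The function $\det DT_m$ is jointly analytic in the weights and the data. Take all inputs equal to some $x\ne0$, all targets equal to $f(0)$, and all $u_i=0$. Then every $\nabla e_j$ vanishes, and $\|\nabla^2e_j\|=f'(0)^2\sum_ig(v_i\cdot x)^2$. This can be made arbitrarily small, which makes $DT_m$ close to the identity. Hence, for almost every training set, $\det DT_m$ is a nonzero analytic function of $w$, and $T_m$ is a local diffeomorphism outside a null set. There are only countably many pairs $(m,\pi_m)$.

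(c) In one cycle, $u$ moves by at most a constant $C$, and each $v_i$ moves by at most $C(1+\|u\|)$. For any $w'$, the map $w\mapsto w'+w-T_m(w)$ therefore preserves a suitable product of closed balls. By Brouwer's theorem it has a fixed point, which solves $T_m(w)=w'$. ∎

Let $w^*$ be a stationary point with $H\succeq0$, and put $I=\{i:u_i^*=0\}$. Then
$$\varphi(v_i^*)=0,\qquad\nabla\varphi(v_i^*)=0\qquad(i=1,\dots,n).\tag{4}$$
For $i\in I$, the second equation holds because (2) would otherwise be indefinite in $(\alpha_i,\beta_i)$. Define
$$N=\Big\{\zeta:\ \sum_i\alpha_iA(v_i^*)=0,\ \ \beta_i=0\text{ for }i\notin I\Big\}.$$
Let $N_0$ be the subspace of $N$ on which $\alpha_i=0$ and $\beta_i=0$ for all $i\in I$. Let $N_1$ be its orthogonal complement in $N$. We use the coordinates
$$w=w^*+\theta+\xi+y,\qquad\theta\in N_0,\quad\xi\in N_1,\quad y\in N^\perp,$$
and the cubic form $P(\xi)=\frac12\sum_{i\in I}\alpha_i\,\beta_i^TB_i\beta_i$ on $N_1$.

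**Lemma 4.2:** Suppose that $\ker H=N$. Near $w^*$,
$$E(w)=E(w^*)+\tfrac12H_\theta(y,y)+P(\xi)+\mathcal R(\theta,\xi,y).\tag{5}$$
Here $H_\theta$ is uniformly positive definite on $N^\perp$. The Taylor terms of $\mathcal R$ in $(\xi,y)$ have degree at least three, and those of degree three contain $y$. Every $\nabla e_j(w^*+\theta)$ is orthogonal to $N$. For large $m$, the components $\xi^+$ and $y^+$ of $T_m(w)$ satisfy
$$\begin{aligned}\xi^+={}&\xi-\eta\nabla P(\xi)+\eta^2\,\Pi Q_{\pi_m}(w^*+\theta)\\&+\eta\,O\big(\|\xi\|^3+(\|y\|+\eta+\mu)(\|\xi\|+\|y\|+\eta)\big),\end{aligned}\tag{6}$$
$$\|y^+\|^2\le(1-c\eta)\|y\|^2+C\eta\,(\|\xi\|^4+\sigma_m),\tag{7}$$
where $\Pi$ is the orthogonal projection onto $N_1$.

*Proof:* On $w^*+N_0$, the vectors $s$, $r$ and $v_i$ are constant. By (2) and (4), these points are stationary, and both the Hessian and $Ds$ annihilate $N$ there. In particular, $\nabla e_j=r_j\nabla s_j$ is orthogonal to $N$. For $\zeta\in N$,
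$$s(w^*+\zeta)-s(w^*)=\Delta(\zeta):=\sum_{i\in I}\alpha_i\big(A(v_i^*+\beta_i)-A(v_i^*)\big),$$
and hence
$$E(w^*+\zeta)-E(w^*)=\sum_{i\in I}\alpha_i\,\varphi(v_i^*+\beta_i)+O(\|\Delta\|^2).\tag{8}$$
The cubic part of (8) is $P$, which proves (5). Projecting (3) onto $N_1$ gives (6). Projecting it onto $N^\perp$ gives
$$\|y^+\|\le(1-c\eta)\|y\|+C\eta(\|\xi\|^2+\eta+\mu),$$
and (7) follows from convexity of the square. ∎

### B. Trapping for $\gamma\le2/3$

We shall see that, near a suitable saddle, the order controls the drift of one neuron's input weights but not the drift of its output weight. The next lemma shows that this partial control suffices.

**Lemma 4.3:** Let $a\ne0$ and $q(\beta)=\frac12\beta^TG\beta$, where $G$ is symmetric, $\det G\ne0$, $\operatorname{tr}G\ne0$, and $aG$ has a positive eigenvalue. There is a smooth periodic function $b(\tau)\in\mathbb R^p$ for which
$$\alpha'=a-q(\beta),\qquad\beta'=b(\tau)-\alpha G\beta\tag{9}$$
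has a solution of the same period, at whose initial point the period map has a derivative of norm less than one.

*Proof:* The linearization of (9) along a curve $(\alpha,\beta)$ is
$$D'=-\big(\alpha\operatorname{diag}(0,G)+S(G\beta)\big)D,\qquad S(d)=\begin{pmatrix}0&d^T\\d&0\end{pmatrix}.\tag{10}$$

We first find a closed curve along which (10) contracts, ignoring (9). The propagators of (10) along piecewise constant curves form a group. It contains all matrices $\operatorname{diag}(1,e^{tG})$ and all Lorentz boosts $e^{S(d)}$. The boosts generate $SO_0(1,p)$, which contains $\operatorname{diag}(1,R)$ for every rotation $R$.

Conjugate $\operatorname{diag}(1,e^{tG})$ by the $p$ cyclic shifts of an eigenbasis of $G$, with signs chosen to make the shifts rotations. The product of these conjugates is $\operatorname{diag}(1,e^{t\operatorname{tr}G}I_p)$. So the group contains $Z_\lambda=\operatorname{diag}(1,\lambda I_p)$ for all $\lambda>0$.

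For a unit vector $d$, the upper left entry of $F=e^{S(d)}Z_\lambda e^{-S(d)}$ is $\cosh^21-\lambda\sinh^21$. Choose $\lambda$ to make it zero. Then $Z_\varepsilon FZ_\varepsilon\to0$ as $\varepsilon\to0$, so the group contains a contraction. Approximation in $L^1$ gives a smooth periodic curve $(\alpha_0,\beta_0)$ whose propagator over one period has norm less than one.

We now enforce (9). Replacing the curve by $\rho\,(\alpha_0,\beta_0)(\rho\tau)$ does not change its propagator over a period. Taking $\rho$ small, we may thus assume that
$$\chi=\big(1-(\alpha_0'+q(\beta_0))/a\big)^{1/2}$$
is smooth and positive. Let $L$ be the period, choose $d$ with $q(d)=2a$, and put
$$\beta(\tau)=\beta_0(\tau)+\vartheta\,\chi(\tau)\cos(2\pi k\tau/L)\,d .$$
As the integer $k$ tends to infinity, $\beta$ tends weakly to $\beta_0$, and $q(\beta)$ tends weakly to $q(\beta_0)+\vartheta^2a\chi^2$. For $\vartheta=1$ the latter limit is $a-\alpha_0'$. By the intermediate value theorem, we can choose $\vartheta=\vartheta_k\to1$ with $\int_0^Lq(\beta)=aL$.

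Then $\alpha(\tau)=\alpha_0(0)+\int_0^\tau(a-q(\beta))$ is periodic and tends uniformly to $\alpha_0$. The pair $(\alpha,\beta)$ solves (9) with $b=\beta'+\alpha G\beta$. The coefficients of (10) are bounded and their primitives converge uniformly on $[0,L]$, so the propagators converge. Any large $k$ will do. ∎

*Proof of Theorem 3.1:* The proof has five steps.

*Step 1: The saddle point.* By the uniform law of large numbers, with probability tending to one, the empirical error for $n-1$ neurons has a stationary point with positive definite Hessian, and this point tends to $\bar w$. Append a neuron with $u_n=0$ and $v_n=v_1$, and call the result $w^*$. Positive definiteness forces $u_1\ne0$ and the independence of $A(v_1),\dots,A(v_{n-1})$.

The point $w^*$ is stationary. By (2), its Hessian form is that of the smaller network with $\alpha_1$ replaced by $\alpha_1+\alpha_n$. Hence $H\succeq0$, $\ker H=N$ and $N_0=\{0\}$. Orthonormal coordinates $\xi=(\alpha,\beta)$ on $N$ are given by $\alpha_n=-\alpha_1=\alpha/\sqrt2$ and $\beta_n=\beta$. In these coordinates,
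$$P(\xi)=\alpha\,q(\beta),\qquad q(\beta)=\beta^TB_1\beta/(2\sqrt2).$$
Since $B_1/J\to\bar B$, this cubic is nonzero. By (5), $w^*$ is a saddle point. It depends continuously on the training set, by the implicit function theorem for the smaller network.

*Step 2: The effect of the order.* Put $l_j=r_jg(v_1\cdot x^j)$ and $k_j=r_jg'(v_1\cdot x^j)x^j$. Stationarity gives $\sum l_j=0$ and $\sum k_j=0$.

The vector $\nabla e_i(w^*)$ has $u_n$-component $l_i$, $v_1$-component $u_1k_i$, and $v_n$-component zero. For $\xi\in N$, the vector $\nabla^2e_j\,\xi=r_j\nabla^2s_j\,\xi$ has $u_n$-component $k_j\cdot\beta$, $v_1$-component $-\alpha k_j/\sqrt2$, $v_n$-component $\alpha k_j/\sqrt2$, and no others. Therefore $\Pi Q_\pi(w^*)=(a,b(\pi))$, where
$$a=-\frac{u_1}{\sqrt2}\sum_{i<j}k_i\cdot k_j=\frac{u_1}{2\sqrt2}\sum_j\|k_j\|^2,\qquad b(\pi)=\sum_{i<j}l_{\pi(i)}k_{\pi(j)} .$$
As $J\to\infty$, the pair $(a/J,q/J)$ converges to a pair $(\bar a,\bar q)$. By (P), this limit satisfies the hypotheses of Lemma 4.3.

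Let $\mathcal C$ be the convex hull of all the $b(\pi)$. Reversing an order shows that $\mathcal C$ is symmetric about $b_0=-\frac12\sum l_jk_j=O(J)$. For a set $S$ of samples, write $l_S$ and $k_S$ for the sums over $S$. Exchanging two adjacent blocks $S$ and $S'$ changes $b(\pi)$ by $\pm(l_Sk_{S'}-l_{S'}k_S)$. Hence, for disjoint $S$ and $S'$,
$$b_0\pm\tfrac12(l_Sk_{S'}-l_{S'}k_S)\in\mathcal C.\tag{11}$$

By the covariance condition in (P), there are $p+1$ disjoint regions of the sample space over which the integrals $(\bar l_\nu,\bar k_\nu)$ of $r\,(g(z),g'(z)x)$ form a basis of $\mathbb R^{p+1}$. The vectors $\bar l_\nu\bar k_{\nu'}-\bar l_{\nu'}\bar k_\nu$ span $\mathbb R^p$. Indeed, a nonzero $d$ orthogonal to them would make all the pairs $(\bar l_\nu,d\cdot\bar k_\nu)$ proportional, whereas these pairs span $\mathbb R^2$. Apply (11) to the samples in these regions. With probability tending to one, $\mathcal C$ contains the ball of radius $cJ^2$ about the origin.

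*Step 3: A robust periodic orbit.* Apply Lemma 4.3 to $(\bar a,\bar q)$. Let $\bar b$ be the resulting function and $L$ its period, and write (9) as $X'=\Phi(X,\tau)$. The period map sends a small closed ball $\mathcal B$ into its interior. Choose $R$ so that solutions starting in $\mathcal B$ have norm at most $R-1$ during a period.

By the discrete Gronwall inequality, there is $\varepsilon>0$, depending only on $\mathcal P$, with the following property. Consider a sequence
$$X_{m+1}=X_m+h_m\Phi(X_m,\tau_m)+\epsilon_m\qquad(m\ge M),\tag{12}$$
with $X_M\in\mathcal B$, $0<h_m\le\varepsilon$ and $\tau_m=h_M+\dots+h_{m-1}$. Suppose that, as long as $\|X_m\|\le R$, every sum of consecutive errors $\epsilon_m$ over a $\tau$-interval of length at most $2L$ has norm at most $\varepsilon$. Then the sequence is in $\mathcal B$ at the first step of each period, and $\|X_m\|\le R$ for all $m\ge M$.

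*Step 4: The order sequence.* Let $\xi_m$ and $y_m$ be the coordinates of $w^{mJ}$, and put
$$X_m=\xi_m/\sqrt{\eta_m},\qquad Y_m=\|y_m\|^2/\eta_m,\qquad h_m=J\eta_m^{3/2}.$$
Suppose that $m$ is large, $\|X_m\|\le R$ and $Y_m\le1$. Since $\eta_m/\eta_{m+1}=1+o(\eta_m)$, (6) and (7) give
$$Y_{m+1}\le Y_m+C\sigma_m,\tag{13}$$
$$X_{m+1}=X_m+\frac{h_m}J\Big(-\nabla P(X_m)+\big(a,b(\pi_m)\big)\Big)+O\big(h_m\sqrt{Y_m}+\sigma_m\big)+\varrho_m .\tag{14}$$
The term $\varrho_m$ comes from the factor $\sqrt{\eta_m/\eta_{m+1}}$. Because $\gamma\le2/3$,
$$\|\varrho_m\|\le\frac{R+1}{m+1}\le\frac{R+1}{J\eta_0^{3/2}}\,h_m .$$

We regard (14) as an instance of (12). Its error has four parts, and we make the sums required in Step 3 at most $\varepsilon/4$ for each part.

First, $\varrho_m$ and the difference between $(a/J,q/J)$ and $(\bar a,\bar q)$ contribute an arbitrarily small multiple of $h_m$ when $J$ is large. By Step 2, we may also assume that $J\bar b(\tau)\in\mathcal C$ for all $\tau$. Fix such a training set.

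Second, write $J\bar b(\tau_m)=\sum_\pi\lambda_m(\pi)b(\pi)$ as a convex combination, and define
$$d_m(\pi)=\sum_{k=M}^{m-1}h_k\big(\lambda_k(\pi)-\mathbf 1_{\{\pi_k=\pi\}}\big).$$
Choose $\pi_m$ to maximize $d_m(\pi)+h_m\lambda_m(\pi)$. The numbers $d_m(\pi)$ sum to zero, and by induction each is at least $-h_M$. Hence $|d_m(\pi)|\le J!\,h_M$. All partial sums of $h_m\big(b(\pi_m)/J-\bar b(\tau_m)\big)$ are therefore $O(h_M)$, which is small for large $M$.

Third, by (13), the $O$-term in (14) has small sums if $Y_M$ is small and $M$ is large. This choice also keeps $Y_m\le1$.

Fourth, keep the orders fixed and move the training set within a small neighborhood. This changes $a$, $q$ and each $b(\pi)$ only slightly, and all the estimates are uniform there.

It follows that $X_m$ and $Y_m$ stay bounded whenever $X_M$ is in the interior of $\mathcal B$ and $Y_M$ is small. Then $\|w^{mJ}-w^*\|=O(\sqrt{\eta_m})$. The weights move by $O(\eta_m)$ within a cycle, so the whole sequence converges to $w^*$.

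Choose $\pi_0,\dots,\pi_{M-1}$ arbitrarily. By Lemma 4.1(c), some $w^0$ meets the two conditions at cycle $M$. They are open conditions on $w^0$ and the training set jointly, which gives $\mathcal U$ and $\mathcal W$.

*Step 5: Condition (P) can be met.* Let $x$ be uniform on a cube in $\mathcal X$. Take $\bar u_i=1$ and $\bar v_i\cdot x=2^ix_1$ for $i<n$. As functions of complex $x_1$, the functions $g(2^ix_1)$, $g'(2^ix_1)$ and $g''(2^ix_1)$ have poles of orders one, two and three on an infinite set. These sets are disjoint for different $i$. The functions are therefore linearly independent over the polynomials in $x$.

Consequently, there is a continuous function $\psi$ with $\mathbb E[\psi\nabla_ws]=0$ and $\mathbb E[\psi\,g''(z)xx^T]=I_p$. Let $Z$ be uniform on $[-1,1]$ and independent of $x$. Put $r=\varepsilon(\psi(x)+Z)$ and $O=f(s)-r/f'(s)$. Then $\bar w$ is stationary and $\bar B=\varepsilon I_p$. The Hessian is $\mathbb E[f'(s)^2\nabla_ws\nabla_ws^T]+O(\varepsilon)$, which is positive definite for small $\varepsilon>0$. The covariance condition holds because $\mathbb E[r^2\mid x]>0$. ∎

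### C. Stationary Points for Generic Data

The next lemma is the core of Ax's argument [17]. Let $K$ be the fraction field of the real analytic functions on a connected open subset of a Euclidean space. Let $\delta:K\to\Omega_{K/\mathbb R}$ be the Kähler differential. For analytic $z$, put $\omega(z)=e^{-z}\delta(e^z)$. Since $\delta$ obeys only the algebraic rules of differentiation, $\omega(z)$ and $\delta z$ generally differ. If $\psi(z)$ is a rational function of $e^z$, as $g$ and its derivatives are, then $\delta\psi(z)=\psi'(z)\omega(z)$.

We use the following fact [17], [18, Proposition 4]. If $c_1,\dots,c_k\in\mathbb R$ are linearly independent over $\mathbb Q$, and $\sum c_i\,\delta t_i/t_i=\delta z$ with $t_i\in K\setminus\{0\}$ and $z\in K$, then $z$ and all the $t_i$ are algebraic over $\mathbb R$. In particular, both sides vanish.

**Lemma 4.4:** If $\lambda_i\in K$ and $\sum\lambda_i(\omega(z_i)-\delta z_i)=0$, then $\sum\lambda_i\omega(z_i)=0$.

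*Proof:* Each partial derivative $\partial$ acts on $\Omega_{K/\mathbb R}$ by $a\,\delta b\mapsto(\partial a)\,\delta b+a\,\delta(\partial b)$. This action annihilates $\omega(z)-\delta z$. So the space of vectors $(\lambda_i)$ satisfying the hypothesis is stable under all partial derivatives. Its reduced echelon basis therefore has constant entries, and we may assume $\lambda_i\in\mathbb R$. Express the $\lambda_i$ in a $\mathbb Z$-basis of the group they generate. The quoted fact then applies with $z=\sum\lambda_iz_i$. ∎

**Lemma 4.5:** For almost every training set, every stationary point with $E>0$ and $H\succeq0$ has the following properties.

(a) Every $B_i$ is nonsingular.

(b) Every $A(v_i)$ lies in the span of $\{A(v_k):u_k\ne0\}$.

(c) $\ker H=N$.

*Proof:* By (2) and (4), property (c) follows from (a) and

(c′) $\ker H\subset\ker Ds$.

Consider the pairs of a training set and a weight for which (4) holds, $r\ne0$, and one of (a), (b), (c′) fails. They form a semianalytic set, which is a countable union of analytic submanifolds [19]. Suppose its projection to the space of training sets is not null. By Sard's theorem and the implicit function theorem, it then contains the graph of an analytic map $w(x,O)$ on a connected open set $\mathcal U$. We shall show that all three properties hold somewhere on this graph, which is a contradiction.

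We shrink $\mathcal U$ whenever convenient. In particular, each $u_i$ and each $r_j$ is identically zero or nowhere zero, and the matrices below have constant rank.

Differentiating $\nabla E=0$ with respect to $O^j$ gives $H\,\partial w/\partial O^j=f'(s_j)\nabla s_j$. So every $\nabla s_j$ is in the range of $H$, and (c′) holds.

*Step 1: Variation of the targets.* By the rank theorem, there are analytic coordinates $(x,\rho,\nu)$ on $\mathcal U$ in which $r$ is independent of $\nu$ and $\partial r/\partial\rho$ is injective. Let $W\subset\mathbb R^J$ be the orthogonal complement of the range of $\partial r/\partial\rho$.

For fixed inputs, stationarity gives $r\cdot ds=0$, and hence $\sum_jdr_j\wedge ds_j=0$. Thus the range of $\partial s/\partial\nu$ lies in $W$. Moreover, $\partial s/\partial\nu$ is injective, because $O^j=f(s_j)-r_j/f'(s_j)$. Counting dimensions gives
$$W=\operatorname{range}(\partial s/\partial\nu).\tag{15}$$

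Call an analytic map $v:\mathcal U\to\mathbb R^p$ a *double zero* if $\varphi(v)=0$ and $\nabla\varphi(v)=0$ identically. Differentiating $\varphi(v)=0$ with respect to $\rho$ shows that $A(v)\in W$.

Since $\varphi$ depends only on $(x,\rho)$, each map $v_i(x,\rho,\nu')$ with $\nu'$ frozen is a double zero. The corresponding vectors $A(v_i(x,\rho,\nu'))$ span a space containing every $s(x,\rho,\nu')$. By (15), they span $W$. After shrinking $\mathcal U$, we have double zeros $\hat v_1,\dots,\hat v_k$ such that $A(\hat v_1),\dots,A(\hat v_k)$ is a basis of $W$.

*Step 2: Variation of the inputs.* Let $\hat v_0$ be any double zero, and write $z_{aj}=\hat v_a\cdot x^j$. For $\psi\in\{1,g',g''\}$, put
$$M(\psi)=\sum_jr_j\psi(z_{0j})\,x^j,\qquad B(\psi)=\sum_jr_j\psi'(z_{0j})\,x^j(x^j)^T.$$

*Claim.* Suppose that $M(\psi_l)\equiv0$ for each $l$, and that $\sum_lB(\psi_l)d_l\equiv0$ for analytic vectors $d_l$. Then $b_j:=\sum_l\psi_l(z_{0j})d_l$ is normal to $\mathcal X$ whenever $r_j\ne0$.

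To prove this, differentiate $M(\psi_l)=0$ with respect to $\rho$, take the inner product with $d_l$, and sum over $l$. The terms containing $\partial\hat v_0/\partial\rho$ cancel, so $(b_j\cdot x^j)_j\in W$. Hence $b_j\cdot x^j=\sum_{a\ge1}c_a\,g(z_{aj})$ with analytic $c_a$.

Now expand the identity $\sum_ld_l\cdot\delta M(\psi_l)-\sum_{a\ge1}c_a\,\delta(\varphi(\hat v_a))=0$. The terms containing $\delta r_j$ cancel, and we are left with
$$\sum_{a\ge0}\sum_j\lambda_{aj}\,\omega(z_{aj})=-\sum_jr_j\,b_j\cdot\delta x^j,\tag{16}$$
where
$$\lambda_{0j}=r_j\sum_l\psi_l'(z_{0j})\,d_l\cdot x^j,\qquad\lambda_{aj}=-c_ar_jg'(z_{aj})\quad(a\ge1).$$

For every $a$ we have $\sum_j\lambda_{aj}x^j=0$. Therefore
$$\sum_{a,j}\lambda_{aj}\,\delta z_{aj}=\sum_{a,j}\lambda_{aj}\,\hat v_a\cdot\delta x^j .$$
Together with (16), this shows that $\sum\lambda_{aj}(\omega(z_{aj})-\delta z_{aj})$ is a linear combination of the differentials of the free input coordinates. Each partial derivative on $\mathcal U$ induces a $K$-linear functional on $\Omega_{K/\mathbb R}$ that annihilates all forms $\omega(z)-\delta z$. So every coefficient in this combination is zero. By Lemma 4.4, the left side of (16) vanishes. Applying the same functionals to its right side proves the claim.

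*Step 3: Conclusion.* Take $\hat v_0=v_i$, so that $M(g')\equiv0$ and $B(g')=B_i$. Suppose that $B_i$ is singular on $\mathcal U$. Since $g'>0$, the claim shows that its kernel is normal to $\mathcal X$. This is impossible if $\mathcal X=\mathbb R^p$.

In the threshold case, the kernel must be spanned by the last coordinate vector $\mathbf e$. Then $M(g'')=B(g')\mathbf e\equiv0$. If the numbers $z_{0j}$ with $r_j\ne0$ all coincided, we would have $M(1)\equiv0$ and $B(1)=0$. The claim would then make every vector a multiple of $\mathbf e$. So we may assume that two of these numbers differ.

Since $g''/g'$ is injective, the claim now confines the kernel of the $p\times2p$ matrix $[B(g'),B(g'')]$ to $\mathbb R\mathbf e\times\mathbb R\mathbf e$. If $B(g'')\mathbf e\neq0$, the rank of this matrix is $2p-1\le p$. Otherwise its rank is $2p-2$, and this is at most $p-1$ because both blocks are symmetric and annihilate $\mathbf e$. Both cases contradict $p\ge2$. This proves (a).

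Finally, differentiating $\nabla\varphi(v_i)=0$ with respect to $\nu$ gives $B_i\,\partial v_i/\partial\nu=0$. So $v_i$ is independent of $\nu$. By (15), $W$ is spanned by the $A(v_k)$ with $u_k\ne0$. Since $A(v_i)\in W$, (b) follows. ∎

**Lemma 4.6:** Let $w^*$ be a stationary point with $H\succeq0$ that has properties (a)–(c) of Lemma 4.5. If $I=\emptyset$, it is a local minimum. In general, near $w^*$ and on $N_1$ respectively,
$$|E-E(w^*)|\le C\|\nabla E\|^{3/2},\qquad|P|\le C\|\nabla P\|^{3/2}.\tag{17}$$
Every nearby stationary point with positive semidefinite Hessian and the same set $I$ lies in $w^*+N_0$.

*Proof:* If $I=\emptyset$, then $N_1=\{0\}$, and (5) proves the first assertion.

For small $\zeta\in N$ and $i\in I$, put $\varphi_i=\varphi(v_i^*+\beta_i)$, and let
$$\Gamma=\sum_{i\in I}\big(|\alpha_i|\,\|\beta_i\|+|\varphi_i|\big).$$
Since $\Delta(\zeta)=O(\Gamma)$, the formulas for the gradient give $\nabla E(w^*+\zeta)=O(\Gamma)$.

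By (b), the variables $(\alpha_i,\beta_i)_{i\in I}$ are linear coordinates on $N_1$. By (a), the gradient of $\sum_{i\in I}\alpha_i\varphi_i$ on $N$ therefore has norm at least $c\Gamma$. The remainder in (8) has gradient $O(\|\zeta\|\Gamma)$. Now project
$$\nabla E(w^*+\zeta+y)=\nabla E(w^*+\zeta)+Hy+o(\|y\|)$$
onto $N$ and $N^\perp$. This gives $\Gamma\le C\|\nabla E\|+o(\|y\|)$ and $\|y\|\le C(\|\nabla E\|+\Gamma)$. Hence
$$\Gamma+\|y\|\le C\|\nabla E(w^*+\zeta+y)\|.\tag{18}$$

On the other hand, $E-E(w^*)=\sum_{i\in I}\alpha_i\varphi_i+O(\Gamma^2+\|y\|^2)$, and
$$(\alpha_i\varphi_i)^2\le C\alpha_i^2\|\beta_i\|^2|\varphi_i|\le C\Gamma^3 .$$
This proves (17) for $E$. The same argument with $\varphi_i$ replaced by $\frac12\beta_i^TB_i\beta_i$ proves it for $P$.

At a nearby stationary point, (18) gives $y=0$ and $\Gamma=0$, so $r$ and $\varphi$ are unchanged. If the Hessian there is positive semidefinite, (4) and (a) force all $\beta_i=0$. If $I$ is unchanged as well, the point lies in $w^*+N_0$. ∎

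### D. Convergence to a Local Minimum for $\gamma>2/3$

We need two lemmas of a standard kind. The first is a perturbed Łojasiewicz argument, as in [3].

**Lemma 4.7:** Let $V$ be real analytic, and let $x_{m+1}=x_m-h_m(\nabla V(x_m)+p_m)$ be a bounded sequence. Suppose that $0<h_m\to0$, that $\tau_m=1+\sum_{k<m}h_k\to\infty$, and that
$$\sum_{k\ge m}h_k\|p_k\|^2=O(\tau_m^{-q})\quad\text{for some }q>1.$$
Then $x_m$ converges to a stationary point $x_\infty$. If $q\le3$ and $|V-V(x_\infty)|\le C\|\nabla V\|^{3/2}$ near $x_\infty$, then $\|x_m-x_\infty\|=O(\tau_m^{(1-q)/2})$.

*Proof:* For large $m$, Taylor's formula gives
$$V(x_{m+1})\le V(x_m)-\tfrac12h_m\|\nabla V(x_m)\|^2+\tfrac12h_m\|p_m\|^2.$$
So $V(x_m)$ has a limit $V_\infty$, and
$$S_m:=\sum_{k\ge m}h_k\|\nabla V(x_k)\|^2\le2(V(x_m)-V_\infty)+C\tau_m^{-q}.$$

The Łojasiewicz inequality [19] states that, near any point $x^*$, one has $|V-V(x^*)|\le C\|\nabla V\|^\lambda$ for some $\lambda>1$. By compactness, after moving $q$ closer to one if necessary, we have for large $m$
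$$|V(x_m)-V_\infty|\le C\|\nabla V(x_m)\|^{2q/(q+1)}.$$
Under the additional hypothesis, $q$ need not be changed.

Thus, for a large constant $K$, we have $S_m-S_{m+1}\ge c\,h_mS_m^{1+1/q}$ whenever $S_m\ge\frac12K\tau_m^{-q}$. If $c(K/2)^{1+1/q}\ge qK$, this decrease is at least that of $K\tau_m^{-q}$. Since $S_m$ is nonincreasing and $\tau_{m+1}/\tau_m\to1$, induction gives $S_m\le K\tau_m^{-q}$ for large $K$. The Cauchy–Schwarz inequality on dyadic ranges of $\tau_k$ then yields $\sum_{k\ge m}\|x_{k+1}-x_k\|=O(\tau_m^{(1-q)/2})$. The limit is stationary because $S_m<\infty$ and $\sum h_m=\infty$. ∎

**Lemma 4.8:** Let $D_m=(D_m^+,D_m^-)$, and write $|D_m|=\max(\|D_m^+\|,\|D_m^-\|)$. Let $h_m,\epsilon_m\ge0$, with $\sum h_m=\infty$ and $\sum_{m\ge M}\epsilon_m\le1/10$. Suppose that for $m\ge M$,
$$\|D_{m+1}^+\|\ge(1+4h_m)\|D_m^+\|-(h_m+\epsilon_m)|D_m|,\qquad\|D_{m+1}^-\|\le(1+h_m+\epsilon_m)|D_m|.$$
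If $D_m^+$ is bounded, then $\|D_M^+\|\le\|D_M^-\|$.

*Proof:* Otherwise, the ratio $|D_m|/\|D_m^+\|$ equals one at $m=M$. While it is at most two, we have $\|D_{m+1}^+\|\ge(1+2h_m-2\epsilon_m)\|D_m^+\|$, and the ratio grows by at most the factor $(1+\epsilon_m)/(1-2\epsilon_m)$. The product of these factors is less than two. So the ratio stays below two, and $\|D_m^+\|\to\infty$. ∎

*Proof of Theorem 3.2:* Fix a training set for which Lemmas 4.1(b) and 4.5 hold, and fix any order sequence. Put $t_m=1+\sum_{k<m}\eta_k$. We may assume $\gamma<1$. Then $t_m=O(m^{1-\gamma})$, so $\eta_m=O(t_m^{-\gamma/(1-\gamma)})$. Since $\gamma>2/3$, there is $\kappa\in(0,1/6]$ with
$$\eta_m=O(t_m^{-2-6\kappa}),\qquad\sum_{k\ge m}\eta_k\sigma_k=O(t_m^{-2-6\kappa}).\tag{19}$$
By (3) and Lemma 4.7, every bounded weight sequence converges to a stationary point. It remains to show that the initial weights whose limit is a saddle point form a null set.

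*Step 1: Strict saddle points.* At a strict saddle, split the weight space into the sum of the negative eigenspaces of $H$ and its orthogonal complement. On a small ball about the saddle and for large $m$, (3) shows that $DT_m$ differs from $\mathrm{Id}-\eta_mH$ by an arbitrarily small multiple of $\eta_m$.

Lemma 4.8, with $h_m=c\eta_m$, then applies to the difference of any two orbits that remain in the ball from a large cycle $M$ onward. Their positions at cycle $M$ lie in a Lipschitz graph of positive codimension, which is a null set. By Lemma 4.1(b), so do the corresponding initial weights. Countably many such balls cover the strict saddles.

*Step 2: The rate of approach to a degenerate saddle.* Let $w^*$ be a saddle point with $H\succeq0$. Then $E(w^*)>0$, so Lemmas 4.2, 4.5 and 4.6 apply, and $I\ne\emptyset$. Fix a small $\varepsilon_0>0$, and put
$$\Sigma=\{w^*+\theta:\theta\in N_0,\ \|\theta\|<\varepsilon_0\}.$$
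By the last assertion of Lemma 4.6, countably many such sets cover all saddle points that are not strict. It suffices to consider sequences whose limit lies in $\Sigma$.

By (17), (19) and Lemma 4.7, the coordinates of $w^{mJ}$ satisfy
$$\|\xi_m\|=O(t_m^{-\rho})\tag{20}$$
with $\rho=\frac12+3\kappa$. By (7), the numbers $Y_m=t_m^{2+6\kappa}\|y_m\|^2$ then satisfy $Y_{m+1}\le(1-c\eta_m)Y_m+C\eta_m+C\sigma_m$. They are therefore bounded, so
$$\|y_m\|=O(t_m^{-1-3\kappa}).\tag{21}$$

Suppose that (20) holds for some $\rho\in[\frac12+3\kappa,1]$. By (6), (19) and (21),
$$\xi_{m+1}=\xi_m-\eta_m(\nabla P(\xi_m)+p_m),\qquad\|p_m\|\le Ct_m^{-\rho}\big(t_m^{-1-3\kappa}+\mu_m\big).\tag{22}$$
Hence $\sum_{k\ge m}\eta_k\|p_k\|^2=O(t_m^{-1-2\rho-6\kappa})$. Lemma 4.7, applied to $P$, improves the exponent in (20) to $\min(1,\rho+3\kappa)$. After finitely many repetitions, (20) and (22) hold with $\rho=1$.

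*Step 3: Blow-up.* Put $X_m=t_m\xi_m$, $h_m=\eta_m/t_m$ and $V(X)=P(X)-\frac12\|X\|^2$. The sequence $X_m$ is bounded, and (22) becomes
$$X_{m+1}=X_m-h_m(\nabla V(X_m)+\tilde p_m),\qquad\|\tilde p_m\|\le C\big(t_m^{-3\kappa}+t_m\mu_m\big).$$
By (19), $\sum_{k\ge m}h_k\|\tilde p_k\|^2=O(t_m^{-6\kappa})$. Since $\sum_{k<m}h_k$ is comparable to $\log t_m$, Lemma 4.7 shows that $X_m$ converges.

By Lemma 4.5(b), $N_1$ contains a nonzero vector with all $\beta_i=0$. The function $P$ is affine in that direction. Hence $\nabla^2V$ has a negative eigenvalue at every point of $N_1$.

*Step 4: The null set.* Fix $X^*\in N_1$ and a small $\varepsilon>0$, and consider the convex sets
$$\mathcal K_m=\big\{\|\theta\|<\varepsilon_0,\ \ \|t_m\xi-X^*\|<\varepsilon,\ \ \|y\|<t_m^{-1-2\kappa}\big\}.$$
By (5), the Hessian of $E$ on $\mathcal K_m$, in the coordinates $(\theta,\xi,y)$, has the form
$$\begin{pmatrix}o(t^{-1})&O(t^{-2-2\kappa})&O(t^{-1-2\kappa})\\ O(t^{-2-2\kappa})&t^{-1}\big(\nabla^2P(X^*)+O(\varepsilon)+o(1)\big)&O(t^{-1})\\ O(t^{-1-2\kappa})&O(t^{-1})&H_\theta+o(1)\end{pmatrix}.$$
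The momentum term in (3) contributes $O(\eta\mu)$ to each block of $DT_m$. Its contribution to $\partial\xi^+/\partial\theta$ is only $O(\eta\mu/t)$, because $\Pi\nabla e_j$ vanishes on $\Sigma$. The remaining terms of (3) contribute $O(\eta^2)$.

Take two orbits that lie in $\mathcal K_m$ for all $m\ge M$, and scale their difference as
$$D_m=(D^\theta_m,D^\xi_m,D^y_m)=(\Delta\theta_m,\ t_m\Delta\xi_m,\ t_m^{1+\kappa}\Delta y_m).$$
Let $D^+$ be the component of $D^\xi$ in the sum of the negative eigenspaces of $\nabla^2V(X^*)$. Let $D^-$ consist of the three remaining components, with the maximum of their norms.

By (19),
$$\eta^2t=o(h),\qquad\eta^2t^{1+\kappa}=o(\eta),\qquad\eta\mu t^{1+\kappa}\le\eta t^{-\kappa}+\eta t^{2+3\kappa}\mu^2=o(\eta)+O(\sigma_m).$$
Integrating $DT_m$ along the segment between the two orbits therefore gives
$$\begin{aligned}\|D^\theta_{m+1}-D^\theta_m\|&\le\big(o(h_m)+C\sigma_m\big)|D_m|,\\ \big\|D^\xi_{m+1}-(\mathrm{Id}-h_m\nabla^2V(X^*))D^\xi_m\big\|&\le\big(C\varepsilon h_m+o(h_m)+C\sigma_m\big)|D_m|,\\ \|D^y_{m+1}\|&\le(1-c\eta_m)\|D^y_m\|+\big(o(\eta_m)+C\sigma_m\big)|D_m|.\end{aligned}$$
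For large $m$, the last right side is at most $(1+C\sigma_m)|D_m|$.

For small $\varepsilon$ and large $M$, Lemma 4.8 thus applies, with a constant multiple of $h_m$ and with $\epsilon_m=C\sigma_m$. Since $\|D_m^+\|\le2\varepsilon$, the positions at cycle $M$ of all such orbits lie in a Lipschitz graph of positive codimension. By Lemma 4.1(b), their initial weights form a null set.

Countably many of the balls $\|X-X^*\|<\varepsilon$ cover $N_1$. By (21) and Step 3, each sequence with limit in $\Sigma$ eventually stays in the sets $\mathcal K_m$ belonging to one of these balls. A countable union over the balls and over $M$ completes the proof. ∎

Corollary 3.3 follows from the two theorems, because the sets $\mathcal U$ and $\mathcal W$ in Theorem 3.1 have positive measure.

## V. Conclusion

Within the conditions of [1], the sample order can decide whether backpropagation ends at a local minimum. For power-law learning rates and generic data, bounded training reaches a local minimum from almost every initial weight under all order sequences exactly when the exponent exceeds $2/3$. The exponent arises because the drift caused by the order acts at distance $\sqrt{\eta_m}$ from a degenerate saddle, on the time scale $\sum\eta_m^{3/2}$.

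The results concern one hidden layer and one output, and the attracting set in Theorem 3.1 may be small. The trapping orders are constructed for that purpose. We have not determined whether a single fixed order, or uniformly random reshuffling, avoids all saddle points when $1/2<\gamma\le2/3$.
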